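\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,paralist,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bE}{\bar{\mathsf{E}}}
\newcommand{\hE}{\hat{\mathsf{E}}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title[Minimax-Optimal Sandboxing in Stochastic Games]{Minimax-Optimal Sandboxing of Unverified Controllers in Stochastic Games with Observed Adversarial Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we design a Safe-visor architecture for two-player stochastic games with safety specifications given by deterministic finite automata. The state and the past adversarial inputs are observed, and the transition kernel is continuous in the inputs. We first show that the supervisor of Zhong, Cao, Zamani, and Caccamo (2022) can exceed its stated bound on the violation probability. We then construct a supervisor that meets every achievable tolerance $\eta\in(0,1)$, over a finite or infinite horizon. If the unverified controller on its own has worst-case violation probability $p$, a supervised run contains an intervention or a violation with probability at most $p/\eta$. For $p\le\eta/2$, no safe supervisor, even a randomized one, does better in the worst case over games. We also determine the exact worst-case optimum for larger $p$, provided that $\eta$ exceeds the value of the game. These results use exact cost-to-go functions. For games on a bounded region with additive nondegenerate Gaussian noise, our guarantees hold up to factors $1+\varepsilon$ with a finite abstraction. Its number of states is independent of the horizon and of $\eta$ and, in fixed dimension, polylogarithmic in $1/\varepsilon$.
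\end{abstract}

\maketitle

\section{Introduction}

{\bf Motivations.}
A Safe-visor architecture places a supervisor between an unverified controller and a plant. The supervisor either passes on the proposed input or substitutes the input of a safety advisor. It has two duties. It must keep the probability of a safety violation below a tolerance $\eta$, whatever the controller and the adversary do. It should also leave a good controller alone, since the first duty could be met by never using the controller at all. This paper determines how well the second duty can be met in stochastic games, and how large an abstraction this takes.

{\bf Related Works.}
Run-time correction of control inputs goes back to the Simplex architecture~\cite{Sha} and to shields~\cite{Alshiekh}. The Safe-visor architecture was introduced in~\cite{Z19,Z21} and extended to games in~\cite{ZCZC}, which is our starting point. Its main result~\cite[Theorem 3.8]{ZCZC} asserts that a certain supervisor respects $\eta$ over a finite horizon. It says nothing about how often this supervisor intervenes.

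For finite Markov decision processes, Heck et al.~\cite{Heck} observe that common stepwise tests do not bound the total violation probability. They prove that, in general, no safe shield leaves every safe policy unchanged, and they construct safe shields with weaker, qualitative forms of permissiveness. Hamel-De le Court et al.~\cite{HBG,HBABF} obtain sound and optimal shields for finite (robust) Markov decision processes and finite quotients by tracking a violation budget, a device also known in stochastic target problems~\cite{BET}. We use such a budget too. In their shields, however, the agent chooses how the budget is divided among the successor states. A black box that only proposes inputs makes no such choice, so the supervisor must make it without knowing what will be proposed later.

For continuous state sets, the classical error bound for grid abstractions is additive and proportional to the horizon times the mesh~\cite{AKLP}. Convergence under refinement for a fixed horizon is studied in~\cite{GL}. The relations used in~\cite{ZCZC,ZLZC} tighten the specification by an output margin and charge a fixed failure probability at every step. Horizon-independent bounds under relative perturbations of the transition probabilities are known for finite state sets: see~\cite{Solan,Chatterjee} for infinite-horizon games and~\cite[Lemma 5]{ZJD} for stationary policies over a finite horizon.

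{\bf Contributions.}
As in~\cite{ZCZC}, the supervisor observes the state and the past adversarial inputs. We also assume that the kernel is continuous in the inputs, which is automatic for finite input sets.
\begin{enumerate}[(1)]
\item We show that \cite[Theorem 3.8]{ZCZC} is false as stated (Proposition~\ref{prop:counter}).
\item We give a supervisor that, with exact cost-to-go functions, respects every achievable tolerance over a finite or infinite horizon. For a controller whose own worst-case violation probability is $p$, it produces a run with no intervention and no violation with probability at least $1-p/\eta$ (Theorem~\ref{thm:main}).
\item When $\eta$ exceeds the value of the game, we compute the exact minimax probability of such a run, and our supervisor attains it (Theorem~\ref{thm:minimax}). This is a sharp quantitative form, for games, of the impossibility result of~\cite{Heck}.
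\item For games on a bounded region with additive nondegenerate Gaussian noise, the guarantees hold up to factors $1+\varepsilon$ with a finite abstraction. Its number of states does not depend on the horizon, on $\eta$, or on the smoothness of the dynamics, and it is polylogarithmic in $1/\varepsilon$ in fixed dimension (Theorem~\ref{thm:gauss}). A storage lower bound matches this number in a stated range of parameters (Proposition~\ref{prop:bits}).
\end{enumerate}

\section{Problem Formulation}

\subsection{Preliminaries and Notations}
All sets, functions, and stochastic kernels are Borel. We write $t_+=\max\{t,0\}$ and $\mu(g)=\int g\,\mathsf d\mu$, and we set $\infty-k=\infty$ for $k\in\mathbb N$. For measures, $\mu\le\nu$ means that $\mu(A)\le\nu(A)$ for every set $A$. The density of the centered Gaussian law with covariance $aI$ is denoted by $\varphi_a$.

\subsection{General Discrete-time Stochastic Games}
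We use the model of~\cite{ZCZC}.

\begin{definition}
A general discrete-time stochastic game (gDTSG) $\D=(X,U,W,x_0,T,Y,h)$ consists of a state set $X\subseteq\mathbb R^s$, compact input sets $U$ for Player~I and $W$ for Player~II, an initial state $x_0$, a transition kernel $T(\cdot|x,u,w)$ on $X$, and an output map $h:X\to Y$.
\end{definition}

We write $\E_{x,u,w}[g]=\int g\,\mathsf dT(\cdot|x,u,w)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
For every $x\in X$ and every bounded $g$, the map $(u,w)\mapsto\E_{x,u,w}[g]$ is continuous.
\end{assumption}

At time $k$, the unverified controller proposes $u_{uc}(k)\in U$, the supervisor applies some $u(k)\in U$, and Player~II then chooses $w(k)\in W$. The next state is drawn from $T(\cdot|x(k),u(k),w(k))$. Each choice may be randomized and may depend on all earlier states and choices. The supervisor may also keep private random memory. It \emph{intervenes} at time $k$ if $u(k)\ne u_{uc}(k)$.

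\subsection{Safety Specifications and Problem Formulation}
A specification $(\mathcal A,H)$ consists of a horizon $H\in\mathbb N_{\ge1}\cup\{\infty\}$ and a deterministic finite automaton $\mathcal A=(Q,q_0,\Pi,\tau,F)$ that accepts the bad prefixes. Extensions of bad prefixes are bad, so we take $F$ to be absorbing. Given a labelling function $L:Y\to\Pi$, put $q(-1)=q_0$ and $q(k)=\tau(q(k-1),L(h(x(k))))$. A \emph{violation} occurs if $q(k)\in F$ for some finite $k\le H$.

For a function $g$ on $X\times Q$, let $g^q(x')=g\big(x',\tau(q,L(h(x')))\big)$. The exact cost-to-go functions are $V_0(x,q)=\mathbf 1\{q\in F\}$ and, for $n\ge1$,
\begin{equation}\label{eq:dp}
G_n(x,q,u)=\max_{w\in W}\E_{x,u,w}[V^q_{n-1}],\qquad V_n(x,q)=\min_{u\in U}G_n(x,q,u).
\end{equation}
They increase with $n$, and $G_\infty$ and $V_\infty$ denote their limits. The \emph{value} of the game is $\vv=V_H(x_0,q(0))$. No strategy of Player~I can guarantee a violation probability below $\vv$ (see Lemma~\ref{lem:dp}).

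\begin{definition}
A supervisor is \emph{$\eta$-safe} if the violation probability is at most $\eta$ for every unverified controller and every strategy of Player~II. The \emph{risk} of an unverified controller is the supremum, over the strategies of Player~II, of the violation probability when all of its proposals are applied. A run is \emph{clean} if it contains neither an intervention nor a violation within the horizon.
\end{definition}

\begin{problem}\label{prob}
Given $\D$, $(\mathcal A,H)$, and $\eta\in(0,1)$, design an $\eta$-safe supervisor. Subject to this, maximize the probability of a clean run that is guaranteed to every controller of risk at most $p$ against every strategy of Player~II.
\end{problem}

For finite $H$, the first requirement is the problem posed in~\cite{ZCZC}.

\section{Design of Safe-visor Architecture}
We first explain why a new supervisor is needed. We then introduce the abstractions that it can use, and present the design together with the main results.

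\subsection{A Counterexample to the Earlier Guarantee}
Consider a finite game that has a single adversarial input and serves as its own exact abstraction. The supervisor of \cite[Definition 3.7]{ZCZC} then accepts a proposal if $1-\mathcal C_1(k)\mathcal C_2(k)\le\eta$. Here $\mathcal C_1(k)$ is the product, over the past steps, of the one-step probabilities of not entering $F$, and $\mathcal C_2(k)=1-G_{H-k}(x(k),q(k),u_{uc}(k))$.

\begin{proposition}\label{prop:counter}
For every $\eta\in(0,1)$ and every finite $H\ge3$, there is a three-state game with $\vv=0$ in which the supervisor of~\cite{ZCZC} permits a violation with probability $1-(1-\eta)^{H-1}>\eta$.
\end{proposition}

\begin{proof}
Let $X=\{0,1,2\}$, $U=\{0,1\}$, and $x_0=0$, and let a violation be a visit to state $2$. At state $0$, input $0$ keeps the state. Input $1$ leads to state $1$ with probability $\eta$ and keeps the state otherwise. From states $1$ and $2$, every input leads to state $2$.

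Let the controller always propose $1$. While the run stays at $0$, no past step could have entered $F$, so $\mathcal C_1(k)=1$. Moreover, $\mathcal C_2(k)\ge1-\eta$. Hence every proposal made at state $0$ is accepted. A violation occurs exactly when state $1$ is reached by time $H-1$.
\end{proof}

For $\eta=0.01$ and $H=600$, this probability exceeds $0.99$. The proof in~\cite{ZCZC} applies the acceptance inequality to a worst-case history, although the supervisor enforces it only where it accepts. In the example, it fails on the histories through state $1$.

\subsection{Relative Probabilistic Relations}
Our abstractions approximate the transition law in ratio. An abstract state stands for a probability measure on $X$, as in the latent-variable models of~\cite{FLAMBE}.

\begin{definition}\label{def:rel}
Let $\delta\in(0,\frac12]$. A \emph{$\delta$-relative abstraction} of $\D$ consists of a finite set $\hat X$, a stochastic kernel $\hat T(\cdot|x,u,w)$ on $\hat X$, and probability measures $\beta_{\hat x}$ on $X$ such that, for all $(x,u,w)$,
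\begin{equation}\label{eq:rel}
(1-\delta)\hat P\le T(\cdot|x,u,w)\le(1+\delta)\hat P,\qquad\text{where }\hat P=\sum_{\hat x\in\hat X}\hat T(\hat x|x,u,w)\,\beta_{\hat x}.
\end{equation}
It is \emph{regular} if, as a function of $(u,w)$, the kernel $\hat T$ is either continuous or constant on each cell of a fixed finite product partition of $U\times W$.
\end{definition}

For a bounded function $g$ on $X$, we store two numbers per abstract state, $m_{\hat x}=\beta_{\hat x}(g)$ and $d_{\hat x}=\beta_{\hat x}(|g-m_{\hat x}|)$. With $a_{\hat x}=\hat T(\hat x|x,u,w)$, define
\begin{equation}\label{eq:upper}
\hE_{x,u,w}[g]=\sum_{\hat x}a_{\hat x}m_{\hat x},\qquad
\bE_{x,u,w}[g]=\hE_{x,u,w}[g]+\delta\sum_{\hat x}a_{\hat x}\Big(d_{\hat x}+\big|m_{\hat x}-\hE_{x,u,w}[g]\big|\Big).
\end{equation}
The correction term makes $\bE$ an upper bound on $\E$. It scales with the spread of $g$ and vanishes for constant $g$.

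\subsection{Design of Safe-visor Architecture}
The architecture runs in one of two modes.
\begin{itemize}
\item \emph{Exact mode.} Set $\varepsilon=\delta=0$ and $\bE=\E$. This mode needs only Assumption~\ref{ass}.
\item \emph{Abstraction mode.} Fix $\varepsilon\in(0,1]$. Assume that $\D$ has a $\frac12$-relative abstraction with $N_0$ states, and a regular $\delta$-relative abstraction with
\begin{equation}\label{eq:delta}
\delta\le\frac{\varepsilon}{250\,N_0|Q|}.
\end{equation}
Define $\bE$ from the second abstraction by~\eqref{eq:upper}. The first one is used only in the analysis.
\end{itemize}
Neither $H$ nor $\eta$ appears in~\eqref{eq:delta}. Let $\bar G_n$ and $\bar V_n$ be defined by~\eqref{eq:dp} with $\bE$ in place of $\E$, and let $\bar\vv=\bar V_H(x_0,q(0))$. At time $k$, the \emph{safety advisor} offers a minimizer $u_{\rm safe}(k)$ of $\bar G_{H-k}(x(k),q(k),\cdot)$.

\begin{definition}\label{def:sup}
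Let $\eta\ge\bar\vv$. Choose $b_0\in[\eta,1]$ and $M\in\{2,3,\ldots\}\cup\{\infty\}$. The set of \emph{levels} is $\mathcal I=\{0,b_0/M,2b_0/M,\ldots,b_0\}$, or $\mathcal I=[0,b_0]$ if $M=\infty$. Put $\alpha=(\eta-\bar\vv)/(b_0-\bar\vv)$, with $\alpha=1$ if $b_0=\eta$.

The supervisor starts with the budget $b(0)=b_0$ with probability $\alpha$, and with $b(0)=\bar\vv$ otherwise. At each time $k<H$, with $n=H-k$, it proceeds as follows.
\begin{enumerate}[(1)]
\item If $\bar G_n(x(k),q(k),u_{uc}(k))\le b(k)$, it accepts $u_{uc}(k)$. Otherwise, it rejects the proposal and applies $u_{\rm safe}(k)$.
\item After observing $w(k)$, it selects the largest $\ell(k+1)\in\mathcal I$ with $J_k(\ell(k+1))\le b(k)$, where
\[
J_k(\ell)=\bE_{x(k),u(k),w(k)}\big[\max\{\bar V_{n-1}^{q(k)},\ell\}\big].
\]
\item After observing $x(k+1)$, it sets
\begin{equation}\label{eq:budget}
b(k+1)=b(k)-J_k(\ell(k+1))+\max\big\{\bar V_{n-1}(x(k+1),q(k+1)),\,\ell(k+1)\big\}.
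\end{equation}
\end{enumerate}
\end{definition}

Steps (2) and (3) form a water-filling rule. Every successor state receives the budget that the safety advisor needs there, and the remainder raises the smallest budgets to a common level. We now state the main result, with the convention $\frac{M}{M-1}=1$ for $M=\infty$.

\begin{theorem}\label{thm:main}
Consider a gDTSG satisfying Assumption~\ref{ass} and a specification $(\mathcal A,H)$ with $H$ finite or infinite. In either mode, the following statements hold.
\begin{enumerate}[(i)]
\item One has $G_n\le\bar G_n\le(1+\varepsilon)G_n$ for all $1\le n\le\infty$. In particular, $\vv\le\bar\vv\le(1+\varepsilon)\vv$.
\item If $\eta\ge\bar\vv$, the supervisor of Definition~\ref{def:sup} is well defined and $\eta$-safe.
\item If $\eta\ge\bar\vv$, then for every controller of risk at most $p$ and every strategy of Player~II,
\begin{equation}\label{eq:clean}
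\mathbb P\{\text{the run is clean}\}\ge\alpha\Big(1-(1+\varepsilon)\frac{M}{M-1}\cdot\frac{p}{b_0}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. For $b_0=\eta$, the supervisor is deterministic and does not use $p$. In exact mode with $M=\infty$, the bound~\eqref{eq:clean} then reads $1-p/\eta$. The next theorem shows that~\eqref{eq:clean} is the best possible guarantee for Problem~\ref{prob} in the worst case over games.

\begin{theorem}\label{thm:minimax}
Let $\eta,p\in(0,1)$ and $0\le v\le p$ with $v<\eta$. Put
\begin{equation}\label{eq:ups}
\Upsilon(v,p,\eta)=\max_{b\in[\eta,1]}\ \frac{\eta-v}{b-v}\Big(1-\frac pb\Big).
\end{equation}
The maximum is attained at $b^*=\min\big\{1,\max\{\eta,\,p+\sqrt{p(p-v)}\}\big\}$.
\begin{enumerate}[(i)]
\item For every game and specification with $\vv\le v$ that satisfy Assumption~\ref{ass}, the supervisor in exact mode with $M=\infty$ and $b_0=b^*$ is $\eta$-safe. For every controller of risk at most $p$ and every strategy of Player~II, it produces a clean run with probability at least $\Upsilon(v,p,\eta)$.
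\item For every $\gamma>0$, there are a finite game and a finite-horizon specification with $\vv\le v$, a randomized controller of risk at most $p$, and a strategy of Player~II, such that every $\eta$-safe supervisor produces a clean run with probability at most $\Upsilon(v,p,\eta)+\gamma$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:minimax}. The supervisors in (ii) may be randomized, may use unlimited memory, and may be tailored to the game and to $p$.

\begin{remark}
If $p\le\eta/2$, then $b^*=\eta$ and $\Upsilon=1-p/\eta$. Thus one deterministic supervisor is optimal for all such $p$ at once. For controllers that just meet the tolerance, $p=\eta\le\frac12$, one gets
\[
\Upsilon(v,\eta,\eta)=\frac{\eta-v}{(\sqrt\eta+\sqrt{\eta-v})^2}.
\]
This equals $\frac14$ at $v=0$ and tends to $0$ as $v\uparrow\eta$. A violation without any intervention has probability at most $p$, so counting interventions alone changes the optimum by at most $p$.
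\end{remark}

\begin{remark}
In abstraction mode with finite $M$, the supervisor stores $2(M+1)|\hat X||Q|$ numbers per time step, and one such table in total if $H=\infty$. Given $\hat T(\cdot|x,u,w)$, an evaluation of~\eqref{eq:upper} takes $O(|\hat X|)$ operations. Step (2) needs $O(\log M)$ evaluations, by bisection. Evaluating $\bar G$ and $\bar V$ also involves the optimizations over the inputs in~\eqref{eq:dp}. In contrast to~\cite{ZCZC}, a proposal is never rejected merely because the abstraction cannot follow it.
\end{remark}

\section{Case Studies}
We now construct relative abstractions for two classes of games. The treatment is analytical, and we report no experiments. In both classes, $X=D\cup\{\phi\}$, where $D=[0,R]^s$ and $\phi$ is an absorbing state that represents the exterior of $D$.

{\bf Games with Gaussian noise.}
Let $0<\sigma\le R$, and let $f:D\times U\times W\to D$ be Borel and continuous in $(u,w)$. From $x(k)\in D$, the next state is
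\begin{equation}\label{eq:gauss}
x(k+1)=f(x(k),u(k),w(k))+\sigma\varsigma(k)
\end{equation}
if this point lies in $D$, and $\phi$ otherwise. The $\varsigma(k)$ are independent standard Gaussian vectors.

A plant on $\mathbb R^s$ with continuous dynamics and additive Gaussian noise of constant nonsingular covariance has this form whenever leaving some bounded set is a violation. One whitens the noise, chooses $D$ to contain that set and its image under $f$, and projects the remaining values of $f$ onto $D$. The quadrotor model of~\cite{ZCZC} is an example, if leaving its bounded region of interest counts as a violation.

\begin{theorem}\label{thm:gauss}
For every $\delta\in(0,\frac12]$, the game~\eqref{eq:gauss} has a regular $\delta$-relative abstraction with
\begin{equation}\label{eq:size}
|\hat X|\le1+\Big(\frac{R}{2\sigma}\sqrt\Lambda+\Lambda+1\Big)^s,\qquad\Lambda=7+\ln\frac s\delta.
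\end{equation}
Condition~\eqref{eq:rel} still holds if $\hat T$ is computed from any $D$-valued $\tilde f$ with $\|f-\tilde f\|_1\le\delta\sigma^2/(4R)$ at every point. Consequently, Theorem~\ref{thm:main} applies in abstraction mode, for all horizons and all tolerances $\eta\ge(1+\varepsilon)\vv$, with a single abstraction of size
\begin{equation}\label{eq:size2}
|\hat X|\le C_s\Big(\frac R\sigma+\sqrt{\Lambda_*}\Big)^s\Lambda_*^{s/2},\qquad\Lambda_*=\ln\frac{2R|Q|}{\sigma\varepsilon},
\end{equation}
where $C_s$ depends only on $s$.
\end{theorem}

The stored numbers are integrals against the measures $\beta_{\hat x}$. If $f$ is Lipschitz, one can take $\tilde f$ constant on the cells of a product grid of $D\times U\times W$ with mesh proportional to $\delta$. All extrema are then finite. All integrals become finite sums, weighted by the $\beta_{\hat x}$-measures of the intersections of cells with label regions. This auxiliary grid does not depend on $H$ or $\eta$ either, but its size is polynomial in $1/\varepsilon$. The polylogarithmic bound~\eqref{eq:size2} concerns the abstract states and not the offline computation.

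{\bf A lower bound on storage.}
Let $U=D$ and $f(x,u,w)=u$, and let a step be violating if it ends outside a set $S\subseteq D$. The one-step violation probability is $G^S(u)=1-(\varphi_{\sigma^2}*\mathbf 1_S)(u)$. By Theorem~\ref{thm:main}(i), our acceptance test with budget $\eta$ and one step to go has the following property:
\begin{equation}\label{eq:test}
\text{it accepts $u$ if }(1+\varepsilon)G^S(u)\le\eta,\quad\text{and it rejects $u$ if }G^S(u)>\eta.
\end{equation}
It depends on $S$ only through $O(|\hat X|)$ stored numbers.

\begin{proposition}\label{prop:bits}
There are constants $c_s,\varepsilon_s>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_s$ and $1\le R/\sigma\le\varepsilon^{-1/(8s)}$. Suppose that every Borel set $S\subseteq D$ is encoded by $B$ bits, and that a rule which reads only these bits, $u$, and $\eta$ satisfies~\eqref{eq:test} for all $S$, all $u\in D$, and all $\eta\in(0,1)$. Then
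\[
B\ge c_s(R/\sigma)^s\big(\ln(1/\varepsilon)\big)^{1+s/2}.
\]
\end{proposition}

If in addition $R/\sigma\ge\sqrt{\ln(1/\varepsilon)}$, then~\eqref{eq:size2} with $|Q|=2$ is of order $(R/\sigma)^s(\ln(1/\varepsilon))^{s/2}$. In this range, no table with entries of $O(\log(1/\varepsilon))$ bits can achieve~\eqref{eq:test} with fewer entries than our test, up to a constant factor. Both results are proved in Appendix~\ref{app:gauss}.

{\bf Games with log-Lipschitz densities.}
Suppose that, for $x\in D$, the law $T(\cdot|x,u,w)$ has a density on $D$ whose logarithm is $\kappa$-Lipschitz in the next state for the maximum norm, with $\kappa>0$. Divide $D$ into cubes of side at most $\delta/(2\kappa)$, and take these cubes and $\phi$ as the abstract states. Let $\beta_{\hat x}$ be uniform on $\hat x$, and let $\hat T(\hat x|\cdot)=T(\hat x|\cdot)$. On each cube, the ratio of the density to its average lies in $[e^{-\delta/2},e^{\delta/2}]$. Hence~\eqref{eq:rel} holds with $1+\lceil2\kappa R/\delta\rceil^s$ states, and regularity follows from Assumption~\ref{ass}. The abstraction mode is therefore available with a size that is independent of $H$ and $\eta$ and polynomial in $1/\varepsilon$.

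\section{Conclusions}
We replaced the supervisor of~\cite{ZCZC}, whose guarantee can fail, by one that distributes a violation budget by water-filling. With exact cost-to-go functions, it respects every achievable tolerance and attains the minimax probability of a clean run. With a sufficiently accurate relative abstraction, it loses only factors close to one, uniformly in the horizon. The results rely on observing the adversarial input after each step. Our abstractions grow exponentially with the state dimension. We have not constructed them for degenerate noise, where only the exact mode is established.

\appendix

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
We begin with two lemmas. The subscript $(x,u,w)$ is omitted when it is fixed.

\begin{lemma}\label{lem:upper}
In either mode, $\bE$ is monotone. For all bounded $g$ and all $t\in\mathbb R$, one has $\bE[g+t]=\bE[g]+t$ and
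\begin{equation}\label{eq:sandwich}
\E[g]\le\bE[g]\le\E[g]+6\delta\,\E|g-t|.
\end{equation}
\end{lemma}

\begin{proof}
Only the abstraction mode needs proof, and there $\delta\le\frac16$. Write~\eqref{eq:upper} as $\bE[g]=\hE[g]+\delta\,\mathrm{Dev}(g)$. The functional $\mathrm{Dev}$ is a seminorm that vanishes on constants, which gives the translation identity. By the triangle inequality,
\[
\hE\big|g-\hE[g]\big|\le\mathrm{Dev}(g)\le4\,\hE|g-t|.
\]
For $g'\ge0$, it follows that $\bE[g+g']-\bE[g]\ge(1-4\delta)\hE[g']\ge0$, so $\bE$ is monotone.

Since $T$ and $\hat P$ are probability measures, \eqref{eq:rel} gives $|\E[g]-\hE[g]|\le\delta\,\hE|g-t|$. Taking $t=\hE[g]$ proves $\E[g]\le\bE[g]$. For arbitrary $t$,
\[
\bE[g]-\E[g]\le5\delta\,\hE|g-t|\le\frac{5\delta}{1-\delta}\,\E|g-t|\le6\delta\,\E|g-t|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dp}
\begin{enumerate}[(a)]
\item The functions $V_n,G_n,\bar V_n,\bar G_n$ are Borel, take values in $[0,1]$, equal $1$ for $q\in F$, and are nondecreasing in $n$. Their recursions also hold for $n=\infty$, and the extrema are attained by Borel selectors.
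\item Let $1\le n<\infty$. Once $u$ has been applied at $(x,q)$, Player~II can cause a violation within $n$ steps with probability at least $G_n(x,q,u)$, whatever inputs follow.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The exact functions are the barred functions of the exact mode, so we treat the barred ones. We use the measurable maximum theorem~\cite[Theorem 18.19]{AB}: a function that is Borel in a parameter and continuous on a compact metric space has a Borel maximum and a Borel maximizer. It applies by Assumption~\ref{ass} or by regularity, and in the piecewise constant case the extrema are finite. The range and the monotonicity follow by induction from Lemma~\ref{lem:upper}, because $F$ is absorbing.

By dominated convergence, $\bE[\bar V_n^q]\uparrow\bE[\bar V^q_\infty]$. Increasing limits commute with the maximum over $w$. They commute with the minimum over $u$ because the sets $\{u:\bar G_n(x,q,u)\le\bar V_\infty(x,q)\}$ are nonempty and nested, and are either compact or unions of cells of a finite partition.

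(b) Player~II uses the maximizers in~\eqref{eq:dp}. Induction on $n$, using $G_{n-1}\ge V_{n-1}$, gives the claim.
\end{proof}

{\bf Proof of Theorem~\ref{thm:main}(i).}
The lower bound follows by induction from Lemma~\ref{lem:upper}. For the upper bound, we may assume the abstraction mode. We construct a slight distortion of $V_n$ that dominates $\bar V_n$. The Jensen gaps at its kinks, which are the local-time terms of a discrete Tanaka formula, pay for the error in~\eqref{eq:sandwich}. The monotonicity of $V_n$ in $n$ is essential, as it is in horizon-free learning~\cite{ZLCD}.

Let $\beta^0_1,\ldots,\beta^0_{N_0}$ be the measures of the $\frac12$-relative abstraction, and let $K=N_0|Q|$. For finite $n$, let $\mathcal K_n$ be the list, with repetitions, of the $K$ numbers $\beta_i^0(V_n^q)$. For $t\in[0,1]$, put
\[
r_n(t)=\min\Big\{t,\min_{c\in\mathcal K_n}|t-c|\Big\},\qquad
\Psi_n(t)=t+168\,\delta\sum_{c\in\mathcal K_n}\min\{t,c\}+24\,\delta\,r_n(t).
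\]
One has $\Psi_n(0)=0$, and the slopes of $\Psi_n$ lie in $[1-24\delta,\,1+192\delta K]\subseteq[0,2]$. Thus $\Psi_n$ is nondecreasing and $2$-Lipschitz, and
\begin{equation}\label{eq:psi}
t\le\Psi_n(t)\le(1+192\,\delta K)\,t.
\end{equation}

\emph{Step 1: $\Psi_n\le\Psi_{n+1}$.}
Each entry of $\mathcal K_n$ is nondecreasing in $n$. Raise one entry from $c$ to $c'$, and let $\chi=\min\{t,c'\}-\min\{t,c\}\in[0,c'-c]$. Then $|t-c'|-|t-c|=c'-c-2\chi\ge-\chi$. So $r_n(t)$ decreases by at most $\chi$, while the sum in $\Psi_n(t)$ increases by $\chi$. Raising the entries one at a time proves the claim.

\emph{Step 2: a one-step inequality.}
Fix $(x,q,u,w)$, and let $g=V_n^q$ and $t=\E[g]$. We claim that
\begin{equation}\label{eq:onestep}
\bE[\Psi_n(g)]\le\Psi_n(t).
\end{equation}
For $c\in\mathcal K_n$, let $\Gamma_c=\min\{t,c\}-\E[\min\{g,c\}]$, and let $\Gamma=\sum_{c\in\mathcal K_n}\Gamma_c$. Considering the cases $t\le c$ and $t>c$ gives
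\[
\Gamma_c=\min\big\{\E(g-c)_+,\ \E(c-g)_+\big\}=\tfrac12\big(\E|g-c|-|t-c|\big)\ge0.
\]
Hence $\E|g-t|\le2\Gamma_c+2|t-c|$ for each $c$. Also $\E|g-t|\le2t$, since $g\ge0$. Therefore
\begin{equation}\label{eq:spread}
\E|g-t|\le2\Gamma+2r_n(t).
\end{equation}

Next, let $a_i^0$ be the weights of the $\frac12$-relative abstraction at $(x,u,w)$, and let $c_i=\beta_i^0(g)$, which is an entry of $\mathcal K_n$. Under $\beta_i^0$, both $(g-c_i)_+$ and $(c_i-g)_+$ have mean $\frac12\beta_i^0(|g-c_i|)$. As $T\ge\frac12a_i^0\beta_i^0$, we get $\Gamma_{c_i}\ge\frac14a_i^0\beta_i^0(|g-c_i|)$. As $T\le\frac32\sum_ia_i^0\beta_i^0$, it follows that
\begin{equation}\label{eq:dist}
\E[r_n(g)]\le\tfrac32\sum_ia_i^0\,\beta_i^0(|g-c_i|)\le6\Gamma.
\end{equation}

Apply~\eqref{eq:sandwich} to $\Psi_n(g)$ with the constant $\Psi_n(t)$, and use the Lipschitz bound:
\begin{align*}
\bE[\Psi_n(g)]&\le\E[\Psi_n(g)]+12\delta\,\E|g-t|\\
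&=\Psi_n(t)-168\delta\,\Gamma+24\delta\big(\E[r_n(g)]-r_n(t)\big)+12\delta\,\E|g-t|.
\end{align*}
By~\eqref{eq:spread} and~\eqref{eq:dist}, this is at most $\Psi_n(t)+(-168+144+24)\delta\Gamma=\Psi_n(t)$, which proves~\eqref{eq:onestep}.

\emph{Step 3: induction.}
By~\eqref{eq:psi}, $\bar V_0\le\Psi_0(V_0)$. If $\bar V_n\le\Psi_n(V_n)$, then monotonicity and Steps 1 and 2 give
\[
\bar G_{n+1}(x,q,u)\le\max_w\Psi_n\big(\E_{x,u,w}[V_n^q]\big)=\Psi_n(G_{n+1}(x,q,u))\le\Psi_{n+1}(G_{n+1}(x,q,u)).
\]
Minimizing over $u$ yields $\bar V_{n+1}\le\Psi_{n+1}(V_{n+1})$. By~\eqref{eq:psi} and a passage to the limit,
\begin{equation}\label{eq:acc}
\bar G_n\le(1+192\,\delta K)\,G_n\qquad(1\le n\le\infty).
\end{equation}
Together with~\eqref{eq:delta}, this proves (i). \qed

\medskip
In the remaining two parts, write $\bar V(k)=\bar V_{H-k}(x(k),q(k))$. Let $\mathcal F_k$ be generated by $b(0)$ and the run up to and including $w(k)$.

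\medskip
{\bf Proof of Theorem~\ref{thm:main}(ii).}
We show by induction that $b(k)\ge\bar V(k)$. This holds for $k=0$. If it holds at time $k$, then $\bar G_{H-k}(x(k),q(k),u(k))\le b(k)$, whether or not the proposal is accepted. Hence $J_k(0)\le b(k)$. By Lemma~\ref{lem:upper}, $J_k$ is nondecreasing and $1$-Lipschitz, so $\ell(k+1)$ exists and is $\mathcal F_k$-measurable. Now~\eqref{eq:budget} gives $b(k+1)\ge\bar V(k+1)$.

Moreover, $0\le b(k)\le k+1$, and the inequality $\E\le\bE$ gives $\mathbb E[b(k+1)\,|\,\mathcal F_k]\le b(k)$. Since $\bar V(k)=1$ when $q(k)\in F$,
\[
\mathbb P\{q(k)\in F\}\le\mathbb E[b(k)]\le\mathbb E[b(0)]=\eta
\]
for every finite $k\le H$. These events increase with $k$, which proves (ii). \qed

\medskip
{\bf Proof of Theorem~\ref{thm:main}(iii).}
The argument is a version of Ville's maximal inequality with a moving threshold. We condition on the initial draw that selects $b(0)=b_0$, which has probability $\alpha$. Set $\ell(0)=b_0$ and
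\[
e(k)=(\bar V(k)-\ell(k))_+,\qquad\theta(k)=b(k)-e(k).
\]
Then $e(0)=0$ and $\theta(0)=b_0$. Let $\rho$ be the first time $k\le H$ at which $e(k)>0$, or $q(k)\in F$, or $u_{uc}(k)$ is rejected. Put $\rho=\infty$ if there is no such time, in which case the run is clean.

\emph{Step 1: the budget before time $\rho$.}
Let $k<\min\{\rho,H\}$, so that $b(k)=\theta(k)$. By~\eqref{eq:budget} and the translation identity,
\[
\theta(k)-\theta(k+1)=J_k(\ell(k+1))-\ell(k+1)=\bE\big[(\bar V^{q(k)}_{H-k-1}-\ell(k+1))_+\big].
\]
Hence~\eqref{eq:sandwich} with $t=0$ gives
\begin{equation}\label{eq:drop}
0\le\theta(k)-\theta(k+1)\le(1+6\delta)\,\mathbb E[e(k+1)\,|\,\mathcal F_k].
\end{equation}
In particular, $\theta(k+1)\le b_0$. We also have
\begin{equation}\label{eq:gap}
\theta(k+1)-\ell(k+1)=b(k)-J_k(\ell(k+1))\le b_0/M.
\end{equation}
If $\ell(k+1)=b_0$, this holds because $\theta(k+1)\le b_0$. Otherwise, it follows from the maximality of $\ell(k+1)$ and the Lipschitz property of $J_k$. The same bound is trivial for $\theta(0)-\ell(0)$.

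Fix a finite $j\le H$, and let $A=\{\rho\le j\}$. Sum~\eqref{eq:drop} over $k<\min\{\rho,j\}$ and take expectations. Since $\{k<\rho\}\in\mathcal F_k$, and since $e(k)=0$ for $k<\rho$,
\begin{equation}\label{eq:sum}
\mathbb E\big[(b_0-\theta(\rho))\mathbf 1_A\big]\le\mathbb E\big[b_0-\theta(\min\{\rho,j\})\big]\le(1+6\delta)\,\mathbb E[e(\rho)\mathbf 1_A].
\end{equation}

\emph{Step 2: the cost-to-go at time $\rho$.}
On $A$, let $\bar Z=\bar G_{H-\rho}(x(\rho),q(\rho),u_{uc}(\rho))$, and define $Z$ in the same way from $G$. If $\rho=H$, both are read as $V_0(x(H),q(H))$. We claim that $\bar Z\ge\ell(\rho)+e(\rho)$. There are three cases.
\begin{itemize}
\item If $e(\rho)>0$, then $\bar Z\ge\bar V(\rho)=\ell(\rho)+e(\rho)$.
\item If $e(\rho)=0$ and $q(\rho)\in F$, then $\bar Z=1\ge\ell(\rho)$.
\item Otherwise, $e(\rho)=0$ and the proposal is rejected. Then $\bar Z>b(\rho)\ge\ell(\rho)$, by~\eqref{eq:budget} or because $b(0)=\ell(0)$.
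\end{itemize}
Combining the claim with~\eqref{eq:sum} and~\eqref{eq:gap}, we obtain
\begin{equation}\label{eq:low}
(1+6\delta)\,\mathbb E[\bar Z\mathbf 1_A]\ge\mathbb E\big[(\ell(\rho)+b_0-\theta(\rho))\mathbf 1_A\big]\ge b_0\Big(1-\frac1M\Big)\mathbb P(A).
\end{equation}

\emph{Step 3: comparison with the unsupervised run.}
Up to and including the proposal at time $\rho$, the supervised run has the same law as the unsupervised one. Player~II can recognize $\rho$ in the unsupervised run, because the budgets and levels are functions of the history. Let it follow its given strategy before $\rho$, and switch to the strategy of Lemma~\ref{lem:dp}(b) at time $\rho$. The controller has risk at most $p$, so $\mathbb E[Z\mathbf 1_A]\le p$. For $H=\infty$, we apply this argument with $G_n$ and let $n\to\infty$.

In abstraction mode, \eqref{eq:delta} gives $(1+6\delta)(1+192\delta K)\le1+250\delta K\le1+\varepsilon$. Hence $(1+6\delta)\bar Z\le(1+\varepsilon)Z$ by~\eqref{eq:acc}. This inequality is trivial in exact mode. By~\eqref{eq:low},
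\[
\mathbb P(A)\le(1+\varepsilon)\frac M{M-1}\cdot\frac p{b_0}.
\]
Take $j=H$, or let $j\to\infty$. Passing to the complement and multiplying by $\alpha$ proves~\eqref{eq:clean}. \qed

\section{Proof for Theorem~\ref{thm:minimax}}\label{app:minimax}
For $b>v$, the derivative of $(b-p)/(b(b-v))$ has the sign of $-(b^2-2pb+pv)$. The roots of this polynomial are $p\pm\sqrt{p(p-v)}$, and the smaller one is at most $v$. This identifies $b^*$. Part (i) follows from Theorem~\ref{thm:main}, since $b^*\ge p$ and $\alpha\ge(\eta-v)/(b^*-v)$. It remains to prove (ii).

\emph{The game.}
Let $N$ be so large that $i_0=\lfloor pN\rfloor\ge3$, and let $H\ge3$. The states are the initial state $\star$ and the integers $0,\ldots,N$. The input sets are $U=\{-1,1\}$ and $W=\{0,1\}$. States $0$ and $N$ are absorbing, and a violation is a visit to $N$.
\begin{itemize}
\item At $\star$, input $u=1$ leads to $i_0$. Input $u=-1$ leads to $N$ with probability $v$, and to $0$ otherwise.
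\item At $0<i<N$, the choice $w=0$ leads to $i+u$. The choice $w=1$ leads to $N$ with probability $(i+u)/N$, and to $0$ otherwise.
\end{itemize}
The input $-1$ at $\star$ shows that $\vv\le v$.

The controller proposes $1$ at $\star$ and independent fair signs afterwards. Without supervision, $(x(k))_{k\ge1}$ is a martingale under every strategy of Player~II. The risk of this controller is therefore at most $i_0/N\le p$. We let Player~II always choose $w=0$, and we fix an arbitrary $\eta$-safe supervisor.

\emph{The remaining budget of the supervisor.}
Consider the histories $\omega$ that have positive probability, contain no intervention, and end with a state at some time $k\ge1$. We cut them off at the first visit to $\{0,N\}$ or at time $H-1$, whichever comes first. They form a finite tree, whose root is the history at time $1$. If this tree is empty, no run is clean and we are done.

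Let $B(\omega)$ be the supremum of the conditional violation probability given $\omega$, over all ways in which a controller and Player~II can continue. This is meaningful also for a supervisor with private memory. The others do not see that memory, so its conditional law given $\omega$ does not depend on their strategies. If $\omega$ ends in state $i$, the choice $w=1$ shows that $B(\omega)\ge(i-1)/N$.

Suppose that $\omega$ ends in $i$ and is not a leaf. Let $a_u$ be the conditional probability that the proposal $u$ is applied, and let $\omega u$ be the resulting child. A controller may propose $u$. Player~II may then choose $w=0$ if $u$ is applied, and $w=1$ if it is not. Hence
\begin{equation}\label{eq:B}
B(\omega)\ge a_uB(\omega u)+(1-a_u)\frac{i-1}N\qquad(u=\pm1).
\end{equation}
Here and below, terms with the factor $a_u=0$ are dropped.

\emph{A separately convex potential.}
We use a function that is convex in each variable, in the spirit of~\cite{AH}. Put $\Phi(i,B)=(i-2)/(NB)$ for $i\ge3$ and $B>0$, and $\Phi(i,B)=0$ for $i\le2$. Let $\mathcal E$ be the event that the run leaves the tree through an intervention or reaches a leaf whose state is not $0$. We claim that
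\begin{equation}\label{eq:pot}
\mathbb P(\mathcal E\,|\,\omega)\ge\Phi(i,B(\omega))\qquad\text{whenever $\omega$ ends in state $i$}.
\end{equation}
The claim is trivial for $i\le2$, so let $i\ge3$. At a leaf, the left side is $1$, and the right side is at most $1$ because $B(\omega)\ge(i-1)/N$.

Now let $\omega$ be an inner node whose children satisfy~\eqref{eq:pot}. Note that $\Phi(i+u,(i-1)/N)\le1$ for $u=\pm1$. Therefore
\begin{align*}
\mathbb P(\mathcal E\,|\,\omega)
&\ge\frac12\sum_{u=\pm1}\Big[a_u\Phi\big(i+u,B(\omega u)\big)+(1-a_u)\,\Phi\Big(i+u,\frac{i-1}N\Big)\Big]\\
&\ge\frac12\sum_{u=\pm1}\Phi(i+u,B(\omega))=\Phi(i,B(\omega)).
\end{align*}
The second inequality uses~\eqref{eq:B} and the fact that $\Phi$ is convex and nonincreasing in $B$. This proves~\eqref{eq:pot}.

\emph{The first step.}
Let $a$ be the probability that the proposal at $\star$ is applied, and let $B$ be the value of $B(\cdot)$ at the root. The supervisor is $\eta$-safe for all controllers and all strategies of Player~II, so $\eta\ge aB+(1-a)v$. With $b=\max\{B,\eta\}\in[\eta,1]$, this gives $a\le(\eta-v)/(b-v)$.

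A clean run belongs to $\mathcal E$ only if its state at time $H-1$ lies strictly between $0$ and $N$. The probability of this is at most $\zeta_H$, the probability that a simple random walk started at $i_0$ avoids $\{0,N\}$ for $H-2$ steps. By~\eqref{eq:pot} and $(i_0-2)/N\ge p-3/N$,
\begin{align*}
\mathbb P\{\text{the run is clean}\}
&\le a\Big(1-\frac{i_0-2}{NB}\Big)+\zeta_H
\le\frac{\eta-v}{b-v}\Big(1-\frac{i_0-2}{Nb}\Big)+\zeta_H\\
&\le\Upsilon(v,p,\eta)+\frac3{N\eta}+\zeta_H.
\end{align*}
For fixed $N$, one has $\zeta_H\to0$ as $H\to\infty$. Choosing first $N$ and then $H$ large completes the proof. \qed

\section{Proofs for Theorem~\ref{thm:gauss} and Proposition~\ref{prop:bits}}\label{app:gauss}

{\bf Proof of Theorem~\ref{thm:gauss}.}
We split the noise into two independent halves and restrict the intermediate point to a lattice. This convolution argument comes from lattice Gaussian sampling~\cite{Peikert}. Let
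\[
\Delta=\frac{2\sigma}{\sqrt\Lambda},\qquad
\mathcal Z=\Delta\mathbb Z\cap\big[-\sigma\sqrt\Lambda,\,R+\sigma\sqrt\Lambda\,\big],\qquad
\hat X=\mathcal Z^s\cup\{\phi\}.
\]
Then~\eqref{eq:size} holds. For $z\in\mathcal Z^s$, let $\pi_z=\int_D\varphi_{\sigma^2/2}(x'-z)\,\mathsf dx'$, and let $\beta_z$ have the density $\varphi_{\sigma^2/2}(\cdot-z)/\pi_z$ on $D$. Let $\beta_\phi$ be the point mass at $\phi$, and set $\hat T(\phi|\phi,u,w)=1$.

For $x\in D$, put $\mu=f(x,u,w)$, and let $o(\mu)$ be the probability that $\mu+\sigma\varsigma\notin D$. Give the weight $\Delta^s\varphi_{\sigma^2/2}(z-\mu)\pi_z$ to $z$ and the weight $o(\mu)$ to $\phi$. Define $\hat T(\cdot|x,u,w)$ by normalizing these weights. It is continuous in $(u,w)$.

Let $P'$ be the mixture of the $\beta_{\hat x}$ with the unnormalized weights. Completing the square gives
\[
\varphi_{\sigma^2/2}(z-\mu)\,\varphi_{\sigma^2/2}(x'-z)=\varphi_{\sigma^2}(x'-\mu)\,\varphi_{\sigma^2/4}\Big(z-\frac{\mu+x'}2\Big).
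\]
Hence $\mathsf dP'/\mathsf dT$ equals $1$ at $\phi$ and equals $\prod_{i=1}^s\vartheta\big((\mu_i+x_i')/2\big)$ at $x'\in D$, where
\[
\vartheta(c)=\Delta\sum_{z\in\mathcal Z}\varphi_{\sigma^2/4}(z-c),\qquad c\in[0,R].
\]
By Poisson summation, the corresponding sum over all of $\Delta\mathbb Z$ differs from $1$ by at most $2\sum_{j\ge1}e^{-\pi^2\Lambda j^2/8}\le3e^{-\Lambda}$. The omitted points satisfy $|z-c|>\sigma\sqrt\Lambda$. By comparison with an integral, they contribute at most the probability that a centered Gaussian variable of variance $\sigma^2/4$ exceeds $\sigma\sqrt\Lambda-\Delta\ge\frac57\sigma\sqrt\Lambda$ in absolute value. This probability is at most $2e^{-\Lambda}$.

Thus $|\vartheta-1|\le5e^{-\Lambda}\le\delta/(200s)$, and so $|\mathsf dP'/\mathsf dT-1|\le\delta/100$. After normalization,
\begin{equation}\label{eq:slack}
|\mathsf dT/\mathsf d\hat P-1|\le\delta/40,
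\end{equation}
which implies~\eqref{eq:rel}.

Next, we vary $\mu$ within $D$. For $x'\in D$, one has $|\partial_{\mu_i}\ln\varphi_{\sigma^2}(x'-\mu)|\le R/\sigma^2$. Write $o=1-\prod_i(1-o_i)$, where $o_i$ is the probability that coordinate $i$ leaves $[0,R]$. The Mills ratio bound $\varphi_1(t)\le(1+t)\int_t^\infty\varphi_1$, valid for $t\ge0$, gives
\[
|\partial_{\mu_i}o|\le|o_i'|\le\sigma^{-1}(1+R/\sigma)\,o_i\le2R\sigma^{-2}o.
\]
So replacing $f$ by $\tilde f$ multiplies the transition law by a function with values in $[e^{-\delta/2},e^{\delta/2}]$. Together with~\eqref{eq:slack} for $\tilde f$, this gives~\eqref{eq:rel}, because $\delta\le\frac12$.

Finally, \eqref{eq:size} with $\delta=\frac12$ gives $N_0\le C_s'(R/\sigma)^s$ for a constant $C'_s$. Substituting $\delta=\varepsilon/(250N_0|Q|)$ into~\eqref{eq:size} proves~\eqref{eq:size2}. \qed

\medskip
{\bf Proof of Proposition~\ref{prop:bits}.}
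We use a packing argument in the manner of~\cite{KT}. Suppose that $G^S(u)>G^{S'}(u)+\varepsilon$ for some $u\in D$. For $\eta=(1+\varepsilon)G^{S'}(u)\in(0,1)$, the rule must accept $u$ for $S'$ and reject it for $S$. Hence $S$ and $S'$ have different codes. It suffices to construct many sets that are pairwise separated in this sense.

Let $\lambda=\ln(1/\varepsilon)$, $K=\big\lfloor\frac R{\pi\sigma}\sqrt{\lambda/(2s)}\big\rfloor$, and $m=K^s$. For small $\varepsilon$, the assumptions on $R/\sigma$ give $m\ge c_s'(R/\sigma)^s\lambda^{s/2}$ with some $c_s'>0$, and also $2m\le\varepsilon^{-1/4}$. For $c\in\mathbb R^m$, put
\[
g_c(x)=\mathbf 1_D(x)\sum_{j\in\{1,\ldots,K\}^s}c_j\prod_{i=1}^s\sin\frac{\pi j_ix_i}R.
\]
This function vanishes on the boundary of $D$, so it belongs to the Sobolev space $H^1(\mathbb R^s)$. By orthogonality, $\|g_c\|_2^2=(R/2)^s\|c\|_2^2$ and $\|\nabla g_c\|_2^2\le s(\pi K/R)^2\|g_c\|_2^2$. For $c\ne0$, Plancherel's theorem and Jensen's inequality give
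\[
\langle g_c,\varphi_{\sigma^2}*g_c\rangle=\int|\hat g_c(\xi)|^2e^{-\sigma^2\|\xi\|_2^2/2}\,\mathsf d\xi
\ge\|g_c\|_2^2\exp\Big(-\frac{\sigma^2\|\nabla g_c\|_2^2}{2\|g_c\|_2^2}\Big)\ge\varepsilon^{1/4}\|g_c\|_2^2.
\]
The left side is at most $R^{s/2}\|g_c\|_2\sup_D|\varphi_{\sigma^2}*g_c|$. Therefore
\begin{equation}\label{eq:sep}
\sup_D|\varphi_{\sigma^2}*g_c|\ge2^{-s/2}\varepsilon^{1/4}\|c\|_2.
\end{equation}

Let each coordinate of $c$ range over the multiples of $\sqrt\varepsilon$ in $[0,1/(2m)]$. There are at least $(2m\sqrt\varepsilon)^{-m}\ge\varepsilon^{-m/4}$ such vectors. Each function $\psi_c=\frac12\mathbf 1_D+g_c$ takes values in $[0,1]$. By~\eqref{eq:sep} applied to differences, the functions $\varphi_{\sigma^2}*\psi_c$ are pairwise at uniform distance at least $2^{-s/2}\varepsilon^{3/4}$ on $D$. This exceeds $3\varepsilon$ for small $\varepsilon$.

Divide $D$ into small cubes $C$, and let $S_c$ consist of one box of volume $\int_C\psi_c$ inside each $C$. Since $\varphi_{\sigma^2}$ is uniformly continuous, sufficiently small cubes give $\sup|\varphi_{\sigma^2}*(\mathbf 1_{S_c}-\psi_c)|\le\varepsilon$. The functions $G^{S_c}$ are then pairwise more than $\varepsilon$ apart on $D$. Hence $2^B\ge\varepsilon^{-m/4}$, which is the claim. \qed

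\end{document}
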